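# The Minimum Number of Projections for a Monotone Variational Inequality: An Exact Formula for Each Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy that $N$ projections can guarantee in a monotone variational inequality, separately for each mapping $K$. The mapping is known and acts coordinatewise on arbitrarily many copies of a real Hilbert space. The feasible set is a closed convex subset of a given ball and is accessible only through its projection. For every monotone $K$ not of the form $\lambda I+b$, continuous or not, the minimax gap and the minimax distance to the solutions are the values of two extremal problems for martingales generated by the graph of $K$. Randomization does not improve them. Among gap rates that hold uniformly over all starting points and radii, $N^{-2}$ is attainable if and only if $K$ is inverse strongly monotone, $N^{-1}$ is attainable if and only if $K$ is Lipschitz continuous, and any rate faster than $N^{-2}$ forces geometric convergence. We also give an explicit method which, with parameters tuned to $K$, reaches a prescribed gap with the minimum number of projections, up to an absolute factor and an additive logarithm.

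## 1. Introduction

Given a nonempty closed convex subset $C$ of a real Hilbert space $H$ and a monotone mapping $K:H\to H$, the variational inequality asks for $z\in C$ with

$$\langle Kz,x-z\rangle\ge 0\quad\text{for all }x\in C. \tag{1}$$

We write $VI(C,K)$ for its solution set. The quality of a point $a\in C$ is commonly measured by

$$\operatorname{Gap}_C(a)=\sup_{z\in C}\langle Kz,a-z\rangle\ \ge 0 .$$

The projection $P_C$ is often the expensive part of a method for (1). Korpelevich's extragradient method [1] uses it twice per iteration, while the methods of Tseng [2] and of Censor, Gibali and Reich [3] use it once. Singh and Chandok [4] ask for fast algorithms with the minimum number of projections. They propose an inertial viscosity method with one projection per iteration for inverse strongly monotone mappings, and they close by asking how far this hypothesis can be weakened.

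A count per iteration does not determine the total cost, and several bounds on the total are known. For Lipschitz mappings, $N$ projections give a gap of order $1/N$ [5]. Under strong monotonicity and Lipschitz continuity, the splitting methods of Lions and Mercier [6] converge linearly, with rates made tight by Giselsson [7]. Zhang et al. [8] skip most proximal steps under quasi-strong monotonicity and star-cocoercivity. Thekumparampil et al. [9] minimize a Lipschitz convex function with $O(1/\varepsilon)$ projections and list the lower bound as an open problem.

Exact minimax values are known in other oracle models, such as smooth convex minimization [10] and nonexpansive fixed point problems [11]. Chari et al. [12] found the optimal leading constant for splitting with one strongly monotone term. Closest in spirit to this paper are the results of Nemirovsky [13] on linear equations with prescribed spectrum and of Han et al. [14] on two affine subspaces with prescribed angles. All of these take the worst case over a class of operators.

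Here we fix one nonlinear mapping and let only the feasible set vary. The method may use $K$ without limit, and it learns about $C$ only through projections. To obtain a dimension-free quantity, we let $K$ act coordinatewise on $H^m$ and take the worst case over $m$ and over the sets $C$ inside a given ball. In this model, and for monotone $K$ not of the form $\lambda I+b$, we prove the following.

(i) The minimax gap and distance after $N$ projections are given by exact martingale formulas (Theorem 6). To our knowledge, no such result for individual nonlinear mappings was available.

(ii) A scalar recursion gives the minimum number of projections for a prescribed gap within a factor of two (Theorem 8).

(iii) An explicit method with parameters tuned to $K$ attains this number up to an absolute factor and an additive logarithm (Theorem 10).

(iv) The classical hypotheses are necessary for their gap rates, when the rates are required uniformly over starting points and radii. For each $p\in[1,2]$, we identify the weakening of inverse strong monotonicity that is equivalent to the rate $N^{-p}$ (Theorem 11).

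Section 2 sets up the model and Section 3 contains the proofs. Sections 4 and 5 evaluate the formula for particular mappings. The additional fixed point constraint of [4] is not considered.

## 2. Preliminaries

A mapping $K$ is *$\tau$-inverse strongly monotone* ($\tau$-ism), where $\tau>0$, if $\langle Ka-Kb,a-b\rangle\ge\tau\|Ka-Kb\|^2$ for all $a,b$. It is *monotone* if this holds with $\tau=0$.

Fix a monotone $K:H\to H$, a point $a_0\in H$ and a radius $D>0$. Give $H^m$ the inner product $\frac1m\sum_i\langle x_i,y_i\rangle$, and put $Kx=(Kx_1,\dots,Kx_m)$. We identify $a_0$ with $(a_0,\dots,a_0)$ and write $B$ for the closed ball in $H^m$ with center $a_0$ and radius $D$. From now on, $C$ denotes a nonempty closed convex subset of $B$.

If $y=P_Cq$, $r=2y-q$, $z\in C$ and $\gamma>0$, then

$$4\gamma\langle Kz,y-z\rangle\le\|q-z+\gamma Kz\|^2-\|r-z-\gamma Kz\|^2, \tag{2}$$

because the right side exceeds the left by $4\langle q-y,y-z\rangle\ge0$.

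**Definition 1.** A *deterministic method* with $N$ projections chooses points $q_j=q_j(y_1,\dots,y_{j-1})\in H^m$, receives $y_j=P_Cq_j$, and returns $a=a(y_1,\dots,y_N)$. These functions are arbitrary and may depend on $K,a_0,D,m,N$. The method is *feasible* if $a\in C$ for every $C$. A *randomized* (feasible) method is a deterministic (feasible) method drawn at random, independently of $C$, with measurable errors. Put

$$\mathcal G_N=\sup_m\ \inf\ \sup_C\ \mathbb E\operatorname{Gap}_C(a),\qquad \mathcal D_N=\sup_m\ \inf\ \sup_C\ \sup_{z\in VI(C,K)}\mathbb E\|a-z\| .$$

The first infimum is over randomized feasible methods, and the second is over all randomized methods. The *minimum number of projections* for the gap $\varepsilon>0$ is

$$n(\varepsilon)=\inf\{N\ge1:\mathcal G_N\le\varepsilon\}.$$

Norms and inner products of $H$-valued random variables are taken in $L^2$.

**Definition 2.** A *model* consists of a finite probability space, a filtration $\mathcal F_0\subset\dots\subset\mathcal F_N$, and an $H$-valued random variable $X$ with $\|X-a_0\|\le D$. We write

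$$U=KX,\quad X_j=\mathbb E[X|\mathcal F_j],\quad U_j=\mathbb E[U|\mathcal F_j],\quad e_j=X_j-X_{j-1},\quad f_j=U_j-U_{j-1},$$

$$M_j=\langle X-X_j,U-U_j\rangle,\qquad V=\|X-X_N\|^2,\qquad G_j=\tfrac12\big(\|e_j\|\|f_j\|-M_{j-1}-M_j\big).$$

A *pair* is $Z=(e,f)=(X-\mathbb E[X|\mathcal F],\,U-\mathbb E[U|\mathcal F])$ for such an $X$ and one $\sigma$-algebra $\mathcal F$. We set

$$M(Z)=\langle e,f\rangle,\qquad\sigma_\pm(Z)=\tfrac12\big(\|e\|\|f\|\pm\langle e,f\rangle\big).$$

Every pair has $\|e\|\le D$. If $X'$ is a conditionally independent copy of $X$ given $\mathcal F$, then

$$2\|e\|^2=\|X-X'\|^2,\quad 2\|f\|^2=\|KX-KX'\|^2,\quad 2\langle e,f\rangle=\langle KX-KX',X-X'\rangle. \tag{3}$$

Hence $M(Z)\ge0$ and $M_j\ge0$. Orthogonality of martingale increments gives $M_{j-1}=M_j+\langle e_j,f_j\rangle$.

We shall use three constructions.

*Two-point pairs.* Take $X$ uniform on $\{a,b\}$ and $\mathcal F$ trivial. Then $(e,f)=\pm\frac12(a-b,Ka-Kb)$.

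*Mixing.* Given models or pairs, and weights $t_i\ge0$ with $\sum t_i\le1$, select the $i$th with probability $t_i$ and the constant $a_0$ otherwise. Let the selection be measurable for the initial $\sigma$-algebra. All the squared norms and inner products above, including $\|X-a_0\|^2$, then combine linearly. Only the mixture, and not each component, needs to satisfy $\|X-a_0\|\le D$.

*Staggering.* Mix pairs $Z_1,\dots,Z_N$ with weights $t_1,\dots,t_N$, and reveal the variable of the $j$th component at time $j$. The resulting model has

$$G_j=t_j\sigma_-(Z_j)-\sum_{i>j}t_iM(Z_i). \tag{4}$$

**Lemma 3** (see [15]). *Given finitely many real convex functions on a convex set, either they are all negative at some common point, or some convex combination of them is nonnegative on the whole set.*

The next lemma is a form of Hoeffding's variance formula [16].

**Lemma 4.** *Partition $\{1,\dots,m\}$ into cells of size at least $\ell\ge2$. Let $\sigma$ be a uniformly random permutation preserving each cell, acting on the coordinates of $H^m$. If $h\in H^m$ sums to zero on each cell, then every $w\in H^m$ satisfies*

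$$\mathbb E\langle\sigma h,w\rangle^2\le\frac{\|h\|^2\|w\|^2}{\ell-1}.$$

*Proof.* We may assume that $w$ also sums to zero on each cell. On a cell of size $k$, the matrix $c_{il}=\langle h_l,w_i\rangle$ has zero row and column sums. So $\sum_ic_{i\sigma(i)}$ has mean zero and second moment

$$\Big(\frac1k+\frac1{k(k-1)}\Big)\sum_{i,l} c_{il}^2=\frac1{k-1}\sum_{i,l} c_{il}^2.$$

Different cells contribute independently, and the sum of all $c_{il}^2$ is at most $m^2\|h\|^2\|w\|^2$. □

## 3. Main Results

We assume throughout that

(A1) $K:H\to H$ is monotone;

(A2) $K$ is not of the form $\lambda I+b$ with $\lambda\ge0$ and $b\in H$.

The excluded mappings need only one projection. For $\lambda>0$ the solution is $P_C(-b/\lambda)$, and for $\lambda=0$ the point $P_C(a_0-\gamma b)$ has gap at most $D^2/(4\gamma)$.

**Lemma 5.** *For every $N$ there is a model with $G_1,\dots,G_N>0$.*

*Proof.* Suppose that $\sigma_-(Z)=0$ for every pair. Apply this to a mixture, with small weights, of the two-point pairs on $\{a,b\}$ and $\{a',b'\}$. Equality in the Cauchy–Schwarz inequality gives $Ka-Kb=\lambda(a-b)$ and $Ka'-Kb'=\lambda(a'-b')$ with the same $\lambda\ge0$. Since the points are arbitrary, this contradicts (A2).

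So some pair $Z$ has $\sigma_-(Z)>0$. Use (4) with $Z_j=Z$ and $t_j=\theta^j$ for small $\theta>0$. □

The central result of the paper is the following.

**Theorem 6.** *Under (A1) and (A2), for all $a_0\in H$, $D>0$ and $N\ge1$,*

$$\mathcal G_N=\sup\ \min_{1\le j\le N}G_j,\qquad \mathcal D_N^2=\sup\{V:\ G_1,\dots,G_N\ge0\}, \tag{5}$$

*where the suprema are over all models and the first may be infinite. For every $m$, each of the two bounds is guaranteed by a deterministic method.*

*Proof.* Denote the right sides of (5) by $\Gamma$ and $\Delta^2$. Steps 1–3 construct the methods, and Steps 4–6 prove the lower bounds.

**Step 1: weights.** By mixing, the vectors

$$\Big(\big(\|e_j\|^2,\|f_j\|^2,M_{j-1}+M_j\big)_{j\le N},\,V\Big)$$

form a convex subset of $\mathbb R^{3N+1}$, and each $G_j$ is a concave function on it. We find $\lambda_j\ge0$ such that every model satisfies

$$\sum_j\lambda_jG_j+\eta V\le c. \tag{6}$$

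For the gap, we may assume $\Gamma<\infty$. Lemma 3, applied to the functions $\Gamma-G_j$, gives (6) with $\eta=0$, $\sum\lambda_j=1$ and $c=\Gamma$.

For the distance, apply Lemma 3 to $-G_1,\dots,-G_N$ and $\Delta^2-V$. The last function receives a positive weight by Lemma 5. Dividing by that weight gives (6) with $\eta=1$ and $c=\Delta^2$.

**Step 2: step sizes.** Let $\Lambda=\{j:\lambda_j>0\}$. To each model attach the continuous convex function

$$\Phi(\gamma)=\sum_{j\in\Lambda}\lambda_j\Big(\frac{\|e_j\|^2}{4\gamma_j}+\frac{\gamma_j\|f_j\|^2}{4}-\frac{M_{j-1}+M_j}{2}\Big)+\eta V,\qquad\gamma\in(0,\infty)^\Lambda .$$

Its infimum is the left side of (6). By mixing, a convex combination of such functions is again such a function. Lemma 3 therefore shows that the sets $\{\Phi\le c+\delta\}$, over all models and all $\delta>0$, have the finite intersection property.

For the model of Lemma 5 these sets are compact, since all its $e_j$ and $f_j$ are nonzero. Hence a single $\gamma$ satisfies $\Phi(\gamma)\le c$ for every model.

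**Step 3: the method.** Fix $m$. A *scenario* is a point $\omega=(r_1,\dots,r_N,z)\in(H^m)^N\times B$. A *strategy* $\xi$ consists of $H^m$-valued functions $q_j(r_1,\dots,r_{j-1})$ for $j\in\Lambda$ and, if $\eta=1$, a function $a(r_1,\dots,r_N)$. Define

$$\mathcal L(\xi,\omega)=\sum_{j\in\Lambda}\frac{\lambda_j}{4\gamma_j}\Big(\|q_j-z+\gamma_jKz\|^2-\|r_j-z-\gamma_jKz\|^2\Big)+\eta\|a-z\|^2 .$$

This is convex in $\xi$. We claim that some strategy has $\mathcal L(\xi,\omega)\le c$ for all $\omega$.

Let $\omega$ be random with finite support, and let $i$ be an independent uniform element of $\{1,\dots,m\}$. Then $X=z_i$ and $\mathcal F_j=\sigma(i,r_1,\dots,r_j)$ form a model. Choose

$$q_j=\mathbb E[z-\gamma_jKz\mid r_1,\dots,r_{j-1}],\qquad a=\mathbb E[z\mid r_1,\dots,r_N].$$

Then $\mathbb E\|a-z\|^2=V$. Conditional expectation minimizes the mean square error, so the $j$th bracket in $\mathcal L$ has expectation at most

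$$\begin{aligned}&\|X-X_{j-1}-\gamma_j(U-U_{j-1})\|^2-\|X-X_j+\gamma_j(U-U_j)\|^2\\&\qquad=\|e_j\|^2+\gamma_j^2\|f_j\|^2-2\gamma_j(M_{j-1}+M_j).\end{aligned}$$

Thus $\mathbb E\mathcal L\le\Phi(\gamma)\le c$.

By Lemma 3, every nonempty finite set $F$ of scenarios admits a strategy $\xi_F$ with $\mathcal L(\xi_F,\omega)<c+1/|F|$ for all $\omega\in F$. Each value of a strategy enters $\mathcal L(\cdot,\omega)$, for some $\omega$, through a squared norm with positive coefficient. That value of $\xi_F$ therefore stays bounded once $F$ contains $\omega$. Take pointwise weak limits along an ultrafilter containing all the families $\{F:\omega\in F\}$. Weak lower semicontinuity of the norm proves the claim.

Now run this strategy with $y_j=P_Cq_j$ and $r_j=2y_j-q_j$, taking $q_j=a_0$ for $j\notin\Lambda$. By (2),

$$\sum_j\lambda_j\langle Kz,y_j-z\rangle+\eta\|a-z\|^2\le c\quad\text{for all }z\in C .$$

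If $\eta=0$, the point $\sum\lambda_jy_j\in C$ has gap at most $\Gamma$. If $\eta=1$ and $z\in VI(C,K)$, the sum is nonnegative, so $\|a-z\|\le\Delta$.

**Step 4: a feasible set built from a model.** We shall prove that

$$\min_jG_j>g\ge0\ \text{ in some model}\quad\Longrightarrow\quad\mathcal G_N\ge g\ \text{ and }\ \mathcal D_N^2\ge V. \tag{7}$$

This suffices. Indeed, $\Gamma>0$ by Lemma 5. Also, if all $G_j\ge0$, then mixing in a small amount of the model of Lemma 5 makes all $G_j>0$ and changes $V$ arbitrarily little.

After an arbitrarily small perturbation, we may assume that $\|X-a_0\|<D$ and that all probabilities are rational. Choose $\delta>0$ such that

$$g_j:=g+(N+1-j)\delta<G_j\qquad(1\le j\le N).$$

Since $\|e_j\|\|f_j\|>M_{j-1}+M_j\ge|\langle e_j,f_j\rangle|$, the vectors $e_j,f_j$ span a plane. On its unit circle, consider $v\mapsto-\langle e_j,v\rangle\langle f_j,v\rangle$. This function vanishes when $v\perp e_j$. In the direction of $e_j/\|e_j\|-f_j/\|f_j\|$ it equals

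$$\tfrac12\big(\|e_j\|\|f_j\|-\langle e_j,f_j\rangle\big)=G_j+M_j.$$

So it equals $g_j+M_j$ at some $v$. Put $s_j=\langle f_j,v\rangle v$ and $p_j=f_j-s_j$. Then

$$p_j\perp s_j,\qquad\langle s_j,e_j\rangle=-(M_j+g_j),\qquad\langle p_j,e_j\rangle=M_{j-1}+g_j>0 .$$

Set $s_0=0$, $p_{N+1}=U-U_N$, and $d_j=s_{j-1}+p_j$ for $1\le j\le N+1$. Then $\sum_jd_j=U-U_0$, and

$$\langle d_j,X_0-X\rangle=\delta\quad(2\le j\le N),\qquad\langle d_{N+1},X_0-X\rangle=g+\delta. \tag{8}$$

Split each point of the probability space into at least $\ell$ points so that all $m$ resulting points are equally likely. Random variables become vectors of $H^m$, and their inner products are unchanged. Let $L_k\subset H^m$ be the subspace of $\mathcal F_k$-measurable vectors. Define

$$C_k=\{x\in B:\ x-X_0\perp L_0,\ \ \langle d_j,x-X\rangle\ge0\text{ for }1\le j\le k\},\qquad C=C_{N+1}.$$

Then $X\in C$, and every $x\in C$ satisfies

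$$\langle KX,x-X\rangle=\sum_j\langle d_j,x-X\rangle\ge\langle d_{N+1},x-X\rangle\ge0. \tag{9}$$

In particular, $X\in VI(C,K)$.

**Step 5: each projection reveals one level.** Let $\Sigma_k$ be the group of permutations preserving each atom of $\mathcal F_k$. Its elements act isometrically, commute with $K$, fix $L_k$ pointwise, and preserve $C_k$. Draw $\pi$ uniformly from $\Sigma_0$.

Fix a deterministic method and consider the *ideal run*, in which the $k$th query is answered by $y_k=P_{\pi C_k}q_k$. By induction, $y_1,\dots,y_k$ and the next query depend only on the coset $\pi\Sigma_k$.

Write $o(1)$ for a quantity that tends to zero in probability as $\ell\to\infty$, uniformly over methods. Let $h$ be a fixed variable of the model. Conditioning on the coset and applying Lemma 4 gives

$$\langle\pi h,w\rangle=o(1)\quad\text{if }h\perp L_k,\ \|w\|\le1,\text{ and }w\text{ depends only on }\pi\Sigma_k. \tag{10}$$

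We claim that

$$\langle\pi d_j,y_k-X_0\rangle=o(1)\qquad(1\le k<j\le N+1). \tag{11}$$

We have $\|y_k-X_0\|\le D$, because $y_k-X_0\perp X_0-a_0$. The vectors $p_i,s_i$ with $i>k$ are orthogonal to $L_k$, so (10) handles every term of (11) except $\langle\pi s_k,y_k-X_0\rangle$.

For that term, let $w$ be the normalized component of $q_k$ orthogonal to $\pi L_{k-1}$, with $w=0$ if this component vanishes. It depends only on $\pi\Sigma_{k-1}$. By (10), both $\langle\pi p_k,w\rangle$ and $\langle\pi s_k,w\rangle$ are $o(1)$.

The closed subspace $Y=\pi L_{k-1}+\operatorname{span}\{\pi p_k,w\}$ contains $q_k$, $L_0$ and $\pi d_1,\dots,\pi d_k$. Hence $P_Y$ maps $\pi C_k$ into itself without increasing distances to $q_k$. By uniqueness of the projection, $y_k\in Y$. As $\pi s_k$ is orthogonal to $\pi L_{k-1}$ and to $\pi p_k$, we get

$$\langle\pi s_k,y_k-X_0\rangle^2\le D^2\|P_Y\pi s_k\|^2=\frac{D^2\langle\pi s_k,w\rangle^2}{1-\langle\pi p_k,w\rangle^2/\|p_k\|^2}$$

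whenever the denominator is positive. The denominator is $1-o(1)$, so (11) follows.

**Step 6: conclusion.** With probability tending to one, all quantities in (11) are at least $-\delta$. On this event, (8) gives $y_k\in\pi C\subset\pi C_k$, and so $y_k=P_{\pi C}q_k$. The ideal run is then the true run on $\pi C$. Moreover, (8) and (9) give

$$\langle K\pi X,y_k-\pi X\rangle\ge g\qquad(1\le k\le N).$$

The set $\operatorname{conv}\{y_1,\dots,y_N\}$ would have produced the same answers. A feasible method must therefore return a point of this set, and its gap on $\pi C$ is at least $g$.

For an arbitrary method, let $a$ be the output of the ideal run and let $w$ be the normalization of $a-\pi X_N$ (zero if this vector vanishes). By (10) with $k=N$,

$$\|a-\pi X\|^2\ge V-\langle\pi(X-X_N),w\rangle^2=V-o(1).$$

Both estimates are uniform over deterministic methods, and both errors are nonnegative. For a randomized method, average over its randomness and over $\pi$, and then select the worst $\pi$. Letting $\ell\to\infty$ proves (7). □

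**Remark 7.**

(1) Step 3 follows the minimax approach to regret in online learning [17]. Hiding a chain of directions at random is a standard device for lower bounds [18]. Here $K$ is fixed and nonlinear, so the hiding is done with permutations rather than rotations.

(2) A Borel mapping $K$ of at most linear growth acts pointwise on $L^2([0,1];H)$, as in Example 2 of [4]. In that space, (5) holds with no supremum over $m$. For the lower bound, embed $H^m$ as step functions and note that $P_C=P_CP_{H^m}$ for $C\subset H^m$. For the upper bound, take $i$ uniform on $[0,1]$ in Step 3. The resulting statistics are those of a finite mixture, since a convex subset of Euclidean space contains the mean of every integrable random vector with values in it.

We next reduce the computation of $n(\varepsilon)$ to one function of one variable. For $0\le s\le\infty$, put

$$\Psi(s)=\sup\{\sigma_-(Z):\ Z\text{ is a pair},\ \sigma_+(Z)\le s\}\le s .$$

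**Theorem 8.** *Assume (A1) and (A2). If $\Psi(\infty)=\infty$, then $\mathcal G_N=\infty$ for all $N$. Otherwise, fix $\varepsilon>0$, let $\psi_0=\infty$ and $\psi_j=\Psi(\psi_{j-1})-\varepsilon$, and let $\nu$ be the first index with $\psi_\nu\le0$. Then*

$$n(\varepsilon)\le\nu\le2n(\varepsilon)-1 .$$

*Proof.* If $\Psi(\infty)=\infty$, take $t_j=1/N$ in (4). Choose $Z_N,Z_{N-1},\dots,Z_1$ in turn so that every $G_j$ is as large as desired.

Now let $\Psi(\infty)<\infty$. Then $\psi_{j+1}\le\psi_j-\varepsilon$, so $\nu$ is finite. In any model, consider the pairs $R_j=(X-X_j,U-U_j)$. Orthogonality and the Cauchy–Schwarz inequality give

$$\|X-X_{j-1}\|\|U-U_{j-1}\|\ge\|X-X_j\|\|U-U_j\|+\|e_j\|\|f_j\|,$$

which is equivalent to

$$\sigma_+(R_j)\le\sigma_-(R_{j-1})-G_j. \tag{12}$$

If $G_1,\dots,G_\nu>\varepsilon$, induction gives $\sigma_+(R_j)<\psi_j$ for $1\le j\le\nu$. This is impossible for $j=\nu$. Thus $n(\varepsilon)\le\nu$.

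Suppose next that $\nu\ge2N$. Then $\psi_N>(N-1)\varepsilon$. For small $\delta\in(0,\varepsilon)$, choose pairs $Z_1,\dots,Z_N$ with

$$\sigma_+(Z_j)\le\psi_{j-1},\qquad\sigma_-(Z_j)\ge\psi_j+\varepsilon-\delta.$$

Then $M(Z_i)\le\psi_{i-1}-\psi_i$ for $i\ge2$. With $t_j=1/N$, formula (4) gives $NG_j\ge\psi_N+\varepsilon-\delta>N\varepsilon$. Hence $n(\varepsilon)>N$. It follows that $\nu<2n(\varepsilon)$. □

The method in Theorem 6 comes from a compactness argument. We now give an explicit one. It is an inexact Peaceman–Rachford iteration [6] with varying steps, as in accelerated splitting [12, 19]. Its inner loop uses Halpern's anchoring [20] and is warm-started as in Lan's sliding method [21]. The projection onto the known ball $B$ is a rescaling and is not counted.

> **Algorithm 1: Anchored method with skipped projections.**
>
> **Initialization:** Take $\tau>0$, $N\ge1$ and $x_0\in B$. Set $x=r_0=x_0$. For $j=1,\dots,N$, perform Steps 1 and 2.
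>
> **Step 1:** Repeat $2j-1$ times:
> $$v=P_Bx,\qquad w=v-2\tau Kv,\qquad x^+=\tfrac1jr_{j-1}+\big(1-\tfrac1j\big)w,\qquad q=jw-(j-1)x^+,\qquad x\leftarrow x^+.$$
>
> **Step 2:** Let $q_j$ be the mean of these $2j-1$ points $q$. Compute $y_j=P_Cq_j$ and $r_j=2y_j-q_j$.
>
> **Output:** $\bar y=\frac{2}{N(N+1)}\sum_jjy_j$, and the mean $\bar v$ of all $N^2$ points $v$.

**Lemma 9.** *Suppose that $\mu,\delta\ge0$ and that*

$$\langle Ka-Kb,a-b\rangle\ge\tau\|Ka-Kb\|^2+\mu\|a-b\|^2-\delta\quad\text{for all }a,b\in B. \tag{13}$$

*Then, for every $z\in C$, Algorithm 1 satisfies*

$$\langle Kz,\bar y-z\rangle+\frac\mu2\|\bar v-z\|^2\le\frac{\|x_0-z\|^2}{2\tau N(N+1)}+\delta .$$

*Proof.* Put $z'=z-2\tau Kz$ and $\gamma_j=2\tau j$. In each inner step, (13) and $\|v-z\|\le\|x-z\|$ give

$$\|w-z'\|^2\le\|x-z\|^2+4\tau\big(\delta-\mu\|v-z\|^2\big).$$

The definitions also give

$$q-z+\gamma_jKz=j(w-z')-(j-1)(x^+-z),$$

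$$r_{j-1}-z-\gamma_{j-1}Kz=j(x^+-z)-(j-1)(w-z').$$

The squared norm of the first vector minus that of the second is $(2j-1)(\|w-z'\|^2-\|x^+-z\|^2)$. Averaging over the $2j-1$ inner steps and using convexity, we obtain

$$\begin{aligned}&\|q_j-z+\gamma_jKz\|^2-\|r_{j-1}-z-\gamma_{j-1}Kz\|^2\\&\qquad\le\sum_{\text{inner steps}}\Big(\|x-z\|^2-\|x^+-z\|^2+4\tau\delta-4\tau\mu\|v-z\|^2\Big).\end{aligned}$$

Combine this with (2) for $\gamma=\gamma_j$ and sum over $j$. Telescoping and convexity yield

$$4\tau N(N+1)\langle Kz,\bar y-z\rangle+4\tau\mu N^2\|\bar v-z\|^2\le2\|x_0-z\|^2+4\tau\delta N^2 .$$

Divide by $4\tau N(N+1)$. □

The parameters suited to a given $K$ are read off from its pairs. For $h>0$, let

$$\alpha(h)=\sup_{(e,f)}\frac{\|e\|^2}{h+\langle e,f\rangle},\qquad\beta(h)=\sup_{(e,f)}\frac{\|f\|^2}{h+\langle e,f\rangle},\qquad\phi=\sqrt{\alpha\beta},$$

and let $\chi=\inf\{\langle e,f\rangle:\|e\|\ge D/2\}<\infty$. We have

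$$\chi=0\quad\text{whenever}\quad\liminf_{\|b\|\to\infty}\frac{\langle Kb-Ka_0,b-a_0\rangle}{\|b-a_0\|^2}=0. \tag{14}$$

To see this, give the two-point pair on $\{a_0,b\}$ the weight $D^2/\|b-a_0\|^2$.

**Theorem 10.** *Assume (A1), (A2) and $n(\varepsilon)<\infty$. Let $J\ge0$ be the least integer with $8^J\varepsilon\ge\chi$, and put*

$$h_k=\frac{4^k\varepsilon}{16},\qquad\tau_k=\frac1{2\beta(h_k)},\qquad N_k=\lceil6\phi(h_k)\rceil .$$

*Run Algorithm 1 with parameters $\tau_k,N_k$ for $k=J,\dots,0$. Start the first run at $a_0$ and each later run at the preceding $\bar v$. Then, for every $m$ and $C$, the average of the outputs $\bar y_k$ with weights proportional to $8^{-k}$ has gap at most $\varepsilon$. The procedure evaluates $K$ exactly $\sum N_k^2$ times, and its number of projections is*

$$\sum_{k=0}^JN_k\le1537\,\big(n(\varepsilon)+J\big).$$

*Proof.* We first count the projections. Giving a pair $Z$ the weight $h/(h+M(Z))$ produces a pair with $M\le h$. Mix two such pairs equally, one nearly attaining $\alpha(h)$ and one nearly attaining $\beta(h)$. This gives a pair with $M\le h$ and with $\|e\|\|f\|$ above any prescribed number smaller than $h\phi(h)/2$.

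Let $m_k$ be integers with $0\le m_k<\phi(32h_k)/8$. Taking $h=32h_k$, we find pairs $Z_k$ with

$$M(Z_k)\le2\cdot4^k\varepsilon,\qquad\|e\|\|f\|>8m_k4^k\varepsilon .$$

Stagger $m_J$ copies of $Z_J$, then $m_{J-1}$ copies of $Z_{J-1}$, and so on. Give each copy of $Z_k$ the weight $2^{-k-1}/m_k$. At a copy of $Z_k$, formula (4) gives

$$G_j>2^{k+1}\varepsilon-\sum_{i=0}^k2^i\varepsilon=\varepsilon .$$

By Theorem 6, $\sum m_k<n(\varepsilon)$. Therefore $\sum_k\phi(32h_k)\le8(n(\varepsilon)+J)$. Since $\phi(h)\le32\phi(32h)$, the parameters are well defined and the stated count follows.

We turn to the gap. For $a,b\in B$, mix the two-point pairs on $\{a_i,b_i\}$ with weights $1/m$. The definitions of $\alpha$ and $\beta$ then give (13) with

$$\tau=\tau_k,\qquad\mu=\mu_k:=\frac1{2\alpha(h_k)},\qquad\delta=4h_k.$$

Moreover, $1/(2\tau_kN_k^2)\le\mu_k/16$. Let run $k$ start at $x^{k+1}$ and produce $\bar v=x^k$. For $z\in C$, Lemma 9 gives

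$$\langle Kz,\bar y_k-z\rangle+\frac{\mu_k}2\|x^k-z\|^2\le\frac{\mu_k}{16}\|x^{k+1}-z\|^2+4h_k .$$

We have $\mu_k\le\mu_{k+1}$ and $\mu_JD^2\le2(h_J+\chi)$. Multiplying by $8^{-k}$ and summing therefore gives

$$\sum_k8^{-k}\langle Kz,\bar y_k-z\rangle\le8^{-J-1}(h_J+\chi)+\frac\varepsilon2\le\varepsilon .$$

Finally, $\sum_k8^{-k}\ge1$. □

Our last theorem recovers the regularity of $K$ from its projection rate. Define the scale-free rate

$$c_N=\sup_{a_0\in H,\ D>0}\ \mathcal G_N/D^2 .$$

**Theorem 11.** *Assume (A1) and (A2).*

*(i) Let $1\le p\le2$. Then $\sup_NN^pc_N<\infty$ if and only if there is $L>0$ such that, for all $a\ne b$ in $H$,*

$$\|Ka-Kb\|\le L\,\langle Ka-Kb,a-b\rangle^{1-1/p}\,\|a-b\|^{2/p-1}, \tag{15}$$

*with $0^0=1$. For $p=1$ this is Lipschitz continuity, and for $p=2$ it is inverse strong monotonicity.*

*(ii) If $\liminf N^2c_N=0$, then $K$ is Lipschitz continuous and strongly monotone. Conversely, for every such $K$, the sequence $c_N$ decays at least geometrically.*

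*Proof.* Assume (15). Let $a,b\in B$ and $M=\langle Ka-Kb,a-b\rangle$. For every $\delta>0$, Hölder's inequality gives

$$\|Ka-Kb\|^2\le L^2M^{2-2/p}(4D^2)^{2/p-1}\le L^2(4D^2/\delta)^{2/p-1}(M+\delta).$$

With $\delta=4D^2(L/N)^p$, this is (13) with $\mu=0$ and $1/\tau=L^pN^{2-p}$. Lemma 9 gives $c_N\le5(L/N)^p$.

For the converse statements, associate with each secant $\{a,b\}\subset H$, $a\ne b$, the numbers

$$\lambda(a,b)=\frac{\|Ka-Kb\|}{\|a-b\|},\qquad\kappa(a,b)=\frac{\langle Ka-Kb,a-b\rangle}{\|a-b\|^2}.$$

Staggering $N$ copies of one pair with equal weights gives, by (4) and (5),

$$\mathcal G_N\ge\frac{\|e\|\|f\|}{2N}-\langle e,f\rangle. \tag{16}$$

Apply this to the two-point pair on $\{a,b\}$, with $a_0=(a+b)/2$ and $D=\|a-b\|/2$. We get

$$\frac{\lambda(a,b)}{2N}\le\kappa(a,b)+c_N. \tag{17}$$

Next take $a_0=a$ and a small $h>0$. Mix the two-point pairs on $\{a,b\}$ and $\{a,b'\}$ so that they contribute $h/(16N^2)$ and $h$, respectively, to $\|e\|^2$. We may take $D^2=4h$, and

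$$\|e\|\|f\|\ge\frac{h\lambda(a,b)}{4N},\qquad\langle e,f\rangle\le\frac{h\lambda(a,b)}{16N^2}+h\lambda(a,b').$$

Thus (16) gives

$$\lambda(a,b)\le16N^2\big(\lambda(a,b')+4c_N\big). \tag{18}$$

Any two secants each share an endpoint with a common third secant. Applying (18) twice therefore shows that $K$ is Lipschitz continuous as soon as one $c_N$ is finite. This settles $p=1$.

Let $p>1$ and $c_N\le cN^{-p}$. Enlarge $c$ so that $4c$ exceeds the Lipschitz constant. For a secant with $\lambda>0$, use (17) with

$$N=\big\lceil(4c/\lambda)^{1/(p-1)}\big\rceil\le2(4c/\lambda)^{1/(p-1)}.$$

We obtain $\kappa\ge\lambda/(4N)\ge\frac18(4c)^{-1/(p-1)}\lambda^{p/(p-1)}$, which is (15).

Now suppose that $\liminf N^2c_N=0$. By (A2), some secant has $\lambda=\lambda_0>0$. Choose $N$ with $64N^2c_N\le\lambda_0/2$. By (18), every secant sharing an endpoint with this one has $\lambda\ge\lambda_1:=\lambda_0/(32N^2)$. Repeating the argument with $\lambda_1$ gives $\lambda\ge\lambda_2>0$ for all secants. Choose $N$ with $c_N\le\lambda_2/(4N)$. Then (17) gives $\kappa\ge\lambda_2/(4N)$ for all secants, so $K$ is strongly monotone.

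Conversely, let $K$ be $\mu$-strongly monotone and $L$-Lipschitz continuous. By (3), every pair has $\sigma_+\le LD^2$ and $\sigma_-\le\rho\sigma_+$, where $\rho=(L-\mu)/(L+\mu)$. In a model with all $G_j\ge0$, inequality (12) gives $G_N\le\sigma_-(R_{N-1})\le\rho^NLD^2$. Hence $c_N\le L\rho^N$. □

## 4. Examples

**Example 1.** Let $Ka=Aa+b$, with $A$ bounded and linear, satisfy (A1) and (A2). Put $T_0=0$ and

$$T_j=\inf\Big\{\frac{\|e\|^2+T_{j-1}\sigma_+(Z)}{\sigma_-(Z)}:\ Z=(e,Ae)\text{ is a pair},\ \sigma_-(Z)>0\Big\}.$$

Then $T_j>T_{j-1}$, and

$$\mathcal G_N=D^2/T_N. \tag{19}$$

Indeed, in any model, $Z_j=(e_j,f_j)=(e_j,Ae_j)$ is itself a pair, and $G_j\le\sigma_-(Z_j)-\sum_{i>j}M(Z_i)$. Therefore

$$\sum_j(T_j-T_{j-1})G_j\le\sum_j\big(T_j\sigma_-(Z_j)-T_{j-1}\sigma_+(Z_j)\big)\le\sum_j\|e_j\|^2\le D^2 .$$

For the reverse inequality, choose $Z_j=(e_j,Ae_j)$ within $\delta$ of the infimum defining $T_j$. Rescale these so that $\sigma_+(Z_j)=\sigma_-(Z_{j-1})$ for $j\ge2$ and $\sum\|e_j\|^2=D^2$. Stagger the variables $a_0+\sqrt N e_j$ with weights $1/N$. Then every $G_j$ equals $\sigma_-(Z_N)$, and telescoping gives $D^2\le T_N\sigma_-(Z_N)+\delta\|A\|D^2$. Letting $\delta\to0$ proves (19).

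For the rotation of the plane through a right angle, $T_j=2j$ and $\mathcal G_N=D^2/(2N)$.

**Example 2.** The mapping $Ka=a-\sin a$ on $\mathbb R$, used in [4], is $\frac12$-ism and is not strongly monotone. By Theorem 11, its rate $c_N$ has exact order $N^{-2}$.

**Example 3.** Let $H=\mathbb R$, $a_0=0$ and $Ka=|a|^{p-1}\operatorname{sign}a$, with $1<p<2$. This mapping is not Lipschitz continuous, yet $\mathcal G_N$ has exact order $(D/N)^p$.

For the lower bound, $\chi=0$ by (14). Mix equally the two-point pair on $\{-t,t\}$ and a pair with $\|e\|\ge D/2$ and arbitrarily small $M$. With $t=D/(8N)$, inequality (16) gives

$$\mathcal G_N\ge\frac{Dt^{p-1}}{8N}-\frac{t^p}2=\frac12\Big(\frac D{8N}\Big)^p .$$

For the upper bound, put $q=p/(p-1)>2$. Hölder continuity gives $\langle Ka-Kb,a-b\rangle\ge c\|Ka-Kb\|^q$ on $\mathbb R$, with $c>0$ depending only on $p$. Jensen's inequality extends this to $\mathbb R^m$. So (13) holds with $\tau=ch^{q-2}$, $\mu=0$ and $\delta=ch^q$, for every $h>0$. Apply Lemma 9 with $h=(D/N)^{p-1}$.

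## 5. Applications

### 5.1. Application to Convex Minimization

If $Kz$ is a subgradient of a convex function $F$ at each $z$, then $F(a)-\inf_CF\ge\operatorname{Gap}_C(a)$. Theorem 6 thus gives a lower bound for each individual separable objective.

Take $F(x)=\frac1m\sum|x_i|$, which is $1$-Lipschitz, with $K=\operatorname{sign}$ and $a_0=0$. Every model has $2\sum G_j\le\sum\|e_j\|\|f_j\|\le D$.

Conversely, let $X$ be symmetric, with $|X|=\delta$ with probability $1-\delta$. Choose the other value of $|X|$ so that $\|X\|=D$. With trivial $\mathcal F$, this pair has $\|e\|=D$, $\|f\|=1$ and $M\le\delta+D\sqrt\delta$. By (16),

$$\mathcal G_N=\frac D{2N}.$$

Consequently, the dimension-free bound of $O(1/\varepsilon)$ projections in [9] cannot be improved, even by randomized methods designed for this one objective.

### 5.2. Application to Signal Recovery

Consider least-squares recovery, $Ka=P^T(Pa-b)$, where the measurement matrix $P\ne0$ has a nontrivial kernel. Suppose that several signals are coupled by a convex constraint available only through its projection.

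Normalize $\|P\|=1$ and $\|e\|=1$, and put $\lambda=\|f\|$. Then $M\ge\lambda^2$. Equality occurs for every $\lambda\in[0,1]$, by combining a leading singular vector with a kernel vector. Moreover,

$$1+4(j-1)j\,\sigma_+-4j(j+1)\,\sigma_-=1-4j\lambda+4j^2M\ge(1-2j\lambda)^2,$$

and the left side vanishes when $\lambda=1/(2j)$ and $M=\lambda^2$. By induction, $T_j=4j(j+1)$. Undoing the normalization in (19) gives

$$\mathcal G_N=\frac{\|P\|^2D^2}{4N(N+1)} .$$

By Lemma 9, Algorithm 1 with $\tau=\|P\|^{-2}$ guarantees twice this value, using $N^2$ evaluations of $K$.

## 6. Conclusion

In the dimension-free projection model, the best accuracy attainable for a given monotone mapping is the value of a martingale problem on its graph. The formula determines the minimum number of projections. It also shows that inverse strong monotonicity is exactly the condition for the uniform rate $N^{-2}$, and that (15) is the corresponding condition for each rate between $N^{-1}$ and $N^{-2}$.

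The parameters in Theorem 10 depend on $K$. Is there a single self-adaptive method, using polynomially many evaluations of $K$, that achieves the same projection count for every monotone mapping?
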